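# Trading Accuracy for Envy-Freeness: The Sample Complexity of Decoupled Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When every group receives a classifier trained on its own data, sampling noise can leave one group preferring the classifier of another. Existing guarantees limit this envy to $\epsilon$ by learning each classifier to accuracy $\epsilon$. We ask whether envy can be made small with less data if we accept a larger excess risk $\alpha$. We answer this question up to universal constants for every hypothesis class, assuming that each group has a classifier with error at most $1/4$. Each group needs $\Theta(\rho_{\lceil\alpha/\epsilon\rceil}/(\alpha\epsilon))$ examples, where $\rho_T$ is the number of points that the class can shatter in $T$ adaptive rounds. Thus, the cost of reducing envy grows as $1/\epsilon$ for classes that are online learnable, and as $1/\epsilon^2$ for all other VC classes. For linear classifiers on continuous features, 0-1 loss minimization is already optimal.

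## 1. Introduction

A hospital that serves several patient groups may train one diagnostic model per group. Ustun et al. (2019) ask that such *decoupled* classifiers meet two conditions in true risk. No group should do better with a pooled model (*rationality*), and no group should do better with the model of another group (*envy-freeness*). They observe that 0-1 loss minimization meets both conditions on training data, and they transfer the conditions to true risk by uniform convergence.

With a tolerance of $\epsilon$, this argument calls for order $\mathrm{VC}(\mathcal H)/\epsilon^2$ examples per group. That is enough to bring each group within $\epsilon$ of its best classifier, so the preference guarantee is a by-product of accuracy. Yet the two tolerances need not be equal. A hospital may accept models that are two points short of optimal, while insisting that no group gains a tenth of a point by misreporting its attributes.

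In this paper, we determine how much data this slack can save. Figure 1 shows why it can save any. If a training rule adds a little noise to its more extreme classifiers, then a group that narrowly misses its favorite model loses only a second-order amount. Whether this is possible turns out to depend on how the class behaves under *adaptively* chosen points, even though all data are i.i.d.

| Classifiers offered | Mean prediction at $x_0$ | Mean prediction at $x_1$ | Order of envy |
|---|---|---|---|
| Deterministic, $t\in\{\pm1\}$ | $1$ | $t$ | $1/\sqrt n$ |
| Damped, $t\in[-1,1]$ | $1/(1+\alpha t^2)$ | $t/(1+\alpha t^2)$ | $1/(\alpha n)$ |

*Figure 1.* An illustration with two equally likely feature values. The label is $+1$ at $x_0$ and has group-specific mean $\theta$ at $x_1$. With deterministic classifiers, a group with $\theta\approx1/\sqrt n$ often receives the wrong sign and envies a group with $\theta=1$. Damping costs $O(\alpha)$ in risk, but makes the best $t$ vary gradually with $\theta$.

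Our contributions are as follows:

- We characterize the sample complexity of decoupled training with separate tolerances for accuracy and envy, with no logarithmic gap.
- We attain the bound by minimizing 0-1 loss over a class of damped classifiers. This rule handles any number of groups and also ensures approximate rationality.
- We prove a matching lower bound that uses only two groups and covers randomized and improper rules.
- We evaluate the bound for linear classifiers and decision stumps.

**Related Work** Preference-based fairness is due to Zafar et al. (2017), and decoupling was studied by Dwork et al. (2018). The closest result to ours is Theorem 2 of Ustun et al. (2019), which certifies an observed preference gap with a sample size that is inverse quadratic in the gap. Generalization bounds for related preference guarantees also rest on uniform convergence (Balcan et al., 2019; Hossain et al., 2020; Suriyakumar et al., 2023). Monteiro Paes et al. (2022) give lower bounds for *testing* whether personalization helps every group. We know of no earlier characterization of the data needed to *achieve* low envy by decoupled training.

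Other relaxations give fast rates for all VC classes. Examples are abstention (Bousquet & Zhivotovskiy, 2021) and uniform stability at a fixed excess risk (Dagan & Feldman, 2020). Our lower bound shows that envy behaves differently.

We borrow several tools. Our dimension is a relative of the op-ranks of Guingona & Hill (2015), which use batches of one fixed size (see also Chase & Freitag, 2021). Smoothing by a supremum over martingales goes back to Pisier (1975), and is used in online learning by Srebro et al. (2011) and Gatmiry et al. (2024). Using degraded outcomes as payments is familiar in mechanism design (Hartline & Roughgarden, 2008; Cole et al., 2013), and our analysis of loss minimization uses an offset as in Liang et al. (2015). Lemma 6 extends the sequential Rademacher bound of Alon et al. (2021). It combines their idea of chaining over random subsamples with the one-inclusion predictor of Haussler et al. (1994).

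## 2. Problem Statement

Let $\mathcal X$ be a feature space, which we take to be countable to avoid measurability issues (e.g., $\mathbb Q^d$). Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have finite VC dimension and Littlestone dimension $L\in\{2,3,\dots,\infty\}$. The class is online learnable exactly when $L<\infty$ (Littlestone, 1988).

A randomized classifier $f:\mathcal X\to[-1,1]$ predicts $+1$ with probability $(1+f(x))/2$. A distribution $P$ on $\mathcal X\times\{\pm1\}$ has a *signal* $\mu_P\in\ell_1(\mathcal X)$, given by $\mu_P(x)=P(x,+1)-P(x,-1)$. The true risk of $f$ is
$$R_P(f)=\tfrac12\big(1-\langle\mu_P,f\rangle\big).$$
We write $\sigma(\mu)=\sup_{h\in\mathcal H}\langle\mu,h\rangle$, and let $e_x$ be the unit vector at $x$.

**Decoupled Rules** We have a finite set $Z$ of at least two groups. Group $z$ has distribution $P_z$, risk $R_z$, and an independent i.i.d. sample $S_z$ of size $n_z$. A *decoupled rule* assigns it the randomized classifier $\hat h_z=\mathsf{Fit}(S_z)$. The rule may use fresh randomness for each group, and its outputs need not lie in $\mathcal H$.

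**Predictable Groups** We call $P$ *predictable* if $\inf_{h\in\mathcal H}R_P(h)\le1/4$, that is, $\sigma(\mu_P)\ge1/2$. This is not a margin condition. Labels may be pure noise on part of the space, and many classifiers may be nearly tied. Remark 5 shows that some assumption of this kind is needed.

**Sample Complexity** Let $n^*(\alpha,\epsilon)$ be the least $n$ for which some decoupled rule, given $n$ examples per group, satisfies
$$\mathbb E\,R_z(\hat h_z)\le\inf_{h\in\mathcal H}R_z(h)+\alpha,\qquad \mathbb E\max_{z'\in Z}\big[R_z(\hat h_z)-R_z(\hat h_{z'})\big]\le\epsilon \tag{1}$$
for all predictable distributions and all $z\in Z$. Throughout, $0<\epsilon\le\alpha\le1/32$.

## 3. Preference Guarantees

We first define the quantity that governs $n^*$. Given $V\subseteq\mathcal H$ and a labeling $b$ of some points, let $V_b$ contain the members of $V$ that agree with $b$.

**Definition 1** *For nonempty $V\subseteq\mathcal H$, let $\rho_0(V)=0$ and*
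$$\rho_T(V)=\max_{A}\Big(|A|+\min_{b\in\{\pm1\}^A}\rho_{T-1}(V_b)\Big),$$
*where $A$ ranges over the sets shattered by $V$, including the empty set. Write $\rho_T=\rho_T(\mathcal H)$.*

Equivalently, consider a tree of depth $T$. Each node holds a set that is shattered by the classifiers consistent with the path so far, and has one child per labeling of that set. Then $\rho_T$ is the largest number of points that such a tree can place on every path.

The value $\rho_T(V)$ is nondecreasing in $T$ and in $V$. Moreover,
$$\rho_1=\mathrm{VC}(\mathcal H),\qquad \min(T,L)\le\rho_T\le L,\qquad \rho_{T+T'}\le\rho_T+\rho_{T'}. \tag{2}$$
The middle claim holds because $L$ is the maximum depth of a tree of singletons, and any set can be split into singletons. The last follows by induction on $T$, using $\rho_{T'}(V_b)\le\rho_{T'}(V)$.

**Theorem 2** *There are universal constants $c,C>0$ such that, for any number of groups,*
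$$c\,\frac{\rho_{\lceil\alpha/\epsilon\rceil}}{\alpha\epsilon}\ \le\ n^*(\alpha,\epsilon)\ \le\ C\,\frac{\rho_{\lceil\alpha/\epsilon\rceil}}{\alpha\epsilon}.$$

We prove the lower bound in Appendix C. The upper bound follows from a stronger statement, which we prove in Appendix B.

**Theorem 3** *Let $T=\lceil\alpha/\epsilon\rceil$ and $\delta\in(0,1)$. For each statement below, there is a class $\mathcal G$ of randomized classifiers such that the statement holds when the groups are predictable and each $\hat h_z$ minimizes empirical risk over $\mathcal G$.*

*(a) If $n_z\ge C\rho_T/(\alpha\epsilon)$, then the inequalities*
$$R_z(\hat h_z)\le\inf_{h\in\mathcal H}R_z(h)+\alpha,\qquad R_z(\hat h_z)\le\min_{g\in\mathcal G}R_z(g)+\epsilon \tag{3}$$
*hold in expectation.*

*(b) If $n_z\ge C\rho_T\ln(2|Z|/\delta)/(\alpha\epsilon)$ for all $z$, then (3) holds for all groups simultaneously with probability at least $1-\delta$.*

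The models of the other groups lie in $\mathcal G$, and so does the pooled model fitted over $\mathcal G$. Hence (3) gives both envy-freeness and rationality up to $\epsilon$. Both hold exactly on training data.

As $\epsilon\to0$, only two behaviors are possible. Let $w$ be the largest integer for which there are arbitrarily deep trees whose sets all have size $w$. Then $w\le\mathrm{VC}(\mathcal H)$, and $w=0$ exactly when $L<\infty$.

**Corollary 4** *If $L<\infty$, then $n^*=\Theta(L/(\alpha\epsilon))$ for $\epsilon\le\alpha/L$. Otherwise, $n^*=\Theta(w/\epsilon^2)$ once $\alpha/\epsilon$ exceeds a threshold that depends on $\mathcal H$. The implied constants are universal.*

*Proof.* The first claim follows from (2). For the second, let $D<\infty$ be the maximum depth of a tree whose sets have size $w+1$. Every tree has a path with at most $D$ sets larger than $w$. Otherwise, skipping the small sets and trimming the large ones would give a tree of depth $D+1$ with sets of size $w+1$. Thus $wT\le\rho_T\le wT+D\rho_1$. ∎

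Two features of our setting are necessary for any gain (see Appendix C).

**Remark 5** *Condition (1) requires $n=\Omega(\mathrm{VC}(\mathcal H)/\epsilon^2)$ in either of the following cases:*

*(i) groups need not be predictable;*

*(ii) all members of $\mathcal H$ predict $+1$ at some point $x_0$, and the rule outputs mixtures of members of $\mathcal H$.*

These results have the following consequences:

- For a finite class, $\rho_T\le\log_2|\mathcal H|$. A sample of size $O(\ln|\mathcal H|/(\alpha\epsilon))$ therefore suffices, where uniform convergence needs order $1/\epsilon^2$.
- Decoupled training can reach envy $o(1/\sqrt n)$ at a fixed small excess risk if and only if the class is online learnable.
- The optimal rule may have to make occasional deliberate errors at a point where every classifier in $\mathcal H$ agrees.

## 4. Training Decoupled Classifiers

In this section, we construct $\mathcal G$. We smooth $\sigma$ until sampling noise barely raises its mean, read off a price for each classifier, and charge this price as prediction noise.

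Set $\lambda=1$ for Theorem 3(a), and $\lambda=4\sqrt\ell$ with $\ell=\ln(2|Z|/\delta)$ for Theorem 3(b). Let
$$T=\lceil\alpha/\epsilon\rceil,\qquad \beta=\alpha/4,\qquad \eta=\beta/T\le\epsilon/4,\qquad n=\big\lceil(65\cdot256\,\lambda)^2\,T\rho_T/\beta^2\big\rceil.$$
Since $T\le2\alpha/\epsilon$, the conditions of Theorem 3 give $n_z\ge n$ when $C$ is large enough.

### 4.1. Routine to Smooth the Objective

The construction relies on the following bound (see Appendix A).

**Lemma 6** *Suppose that $T$ batches of $n$ points are chosen in sequence. After a batch is chosen, each of its points $x_i$ receives an independent uniform sign $\xi_i$. A batch may depend on the signs of earlier batches. Then*
$$\mathbb E\,\sigma\Big(\sum_{i=1}^{Tn}\xi_ie_{x_i}\Big)\le65\sqrt{\rho_T\,Tn}.$$

A *step* is a random vector $\zeta=\frac{256\lambda}{n}\sum_{i=1}^n\xi_ie_{x_i}$. A *strategy* takes a bounded number $\nu\ge0$ of steps, using past signs to choose the points and to decide when to stop. With $M$ denoting the sum of its steps, we define
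$$\Phi(\mu)=\sup_{\text{strategies}}\mathbb E\big[\sigma(\mu+M)-\eta\nu\big].$$

**Lemma 7** *The function $\Phi$ is convex. For all $\mu,v\in\ell_1(\mathcal X)$ and every step $\zeta$,*
$$\Phi(\mu+v)-\Phi(\mu)\le\sigma(v),\qquad \sigma(\mu)\le\Phi(\mu)\le\sigma(\mu)+\beta,\qquad \mathbb E\,\Phi(\mu+\zeta)\le\Phi(\mu)+\eta.$$

*Proof.* Convexity and the first inequality follow from the convexity and subadditivity of $\sigma$. Stopping at once gives $\Phi\ge\sigma$. Taking the step $\zeta$ and then continuing near-optimally gives the last inequality.

For the remaining bound, cut a strategy into blocks of $T$ steps. Given that a block starts, the expected value of $\sigma$ on its sum is at most $\beta$, by Lemma 6 and the choice of $n$. This also holds if the strategy may stop inside the block, because completing the block can only increase the expectation by Jensen's inequality. At most $1+\nu/T$ blocks start, so $\mathbb E\,\sigma(M)\le\beta+\eta\,\mathbb E\nu$. ∎

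### 4.2. Routine to Price the Classifiers

Let $K=\{f\in[-1,1]^{\mathcal X}:\langle v,f\rangle\le\sigma(v)\text{ for all }v\in\ell_1(\mathcal X)\}$. This set contains $\mathcal H$ and is compact under pointwise convergence. The *price* of $f\in K$ is
$$p(f)=\beta+\sup_\mu\big(\langle\mu,f\rangle-\Phi(\mu)\big).$$
The price is lower semicontinuous, and Lemma 7 gives $0\le p\le\beta$. Since $\Phi$ is convex and Lipschitz, it has a subgradient at every $\mu$. That subgradient lies in $K$ by the first inequality of Lemma 7. Therefore,
$$\max_{f\in K}\big(\langle\mu,f\rangle-p(f)\big)=\Phi(\mu)-\beta. \tag{4}$$

### 4.3. Loss Minimization over Damped Classifiers

The classifier $\gamma f$ follows $f$ with probability $\gamma$ and flips a fair coin otherwise. We define
$$\mathcal G=\Big\{\gamma f:\ f\in K,\ 0\le\gamma\le\frac1{1+p(f)}\Big\}.$$
This class is compact and does not depend on the data. Each group receives a maximizer over $\mathcal G$ of $\langle\hat\mu_z,g\rangle$, where $\hat\mu_z$ is the average of $y_ie_{x_i}$ over $S_z$. This is the same as minimizing its training error.

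## 5. Examples

Table 1 evaluates Theorem 2 for three classes with $d\ge2$ features.

| Class | $\rho_T$ | $\mathrm{VC}(\mathcal H)/\epsilon^2$ | $n^*(\alpha,\epsilon)$ |
|---|---|---|---|
| Linear, on $\mathbb Q^d$ | $dT$ | $d/\epsilon^2$ | $d/\epsilon^2$ |
| Linear, on $\{0,1\}^d$ | $d\min(T,d)$ | $d/\epsilon^2$ | $\min\{d/\epsilon^2,\ d^2/(\alpha\epsilon)\}$ |
| Stumps, on $\mathbb Q^d$ | $T+\log d$ | $(\log d)/\epsilon^2$ | $1/\epsilon^2+(\log d)/(\alpha\epsilon)$ |

*Table 1.* The uniform convergence bound and the optimal sample size, up to universal constants.

**Continuous Features** We have $\rho_T\le(d+1)T$ by (2). The classifiers $\operatorname{sign}(\sum_jx_j/\theta_j-1)$ with $\theta_j>0$ act as independent thresholds on the $d$ positive axes. Running $d$ binary searches in parallel gives $\rho_T\ge dT$. Thus, giving up accuracy saves at most a constant factor, and 0-1 loss minimization is optimal among all decoupled rules.

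**Binary Features** Sauer's lemma gives $\log_2|\mathcal H|=O(d^2)$, which together with (2) yields the upper bound. For the lower bound, let $q=\lfloor d/2\rfloor$. Use $q$ features as a one-hot index $j$, and $q$ features to write an integer $u$ in binary. The classifier $\operatorname{sign}(u-\theta_j)$ is linear on these points, so we can run $q$ binary searches of depth $q$ in parallel.

**Decision Stumps** Stumps shatter $\lfloor\log_2d\rfloor$ points and have $L=\infty$, which gives the lower bound. Conversely, trim an optimal tree so that every path has exactly $\rho_T$ points. It then has $2^{\rho_T}$ leaves. Stumps with a fixed feature and direction label $m$ points in at most $m+1\le2^{1+m/2}$ ways, so they reach at most $2^{T+\rho_T/2}$ leaves. Hence $\rho_T\le2T+2\log_2(2d)$.

## 6. Discussion

Envy and excess risk have different statistical costs. The ratio of their tolerances acts as a number of rounds, and moves the relevant complexity from the VC dimension to the Littlestone dimension.

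Our results have three limits. The construction of $\mathcal G$ is not computationally efficient, and its constants are large. Rationality is measured against the pooled model over $\mathcal G$. Finally, the lower bound concerns rules that see one group at a time.

The last point has a practical reading. Suppose that each group trains a linear classifier, and then selects among all $|Z|$ trained classifiers using its own held-out data. Standard bounds give (1) with $O(d/\alpha^2+\ln|Z|/\epsilon^2)$ examples per group. When $\ln|Z|\ll d$ and $\epsilon\ll\alpha$, Table 1 shows that no decoupled rule on continuous features can match this. In that regime, comparing models across groups saves data in a way that no change of loss function or regularizer can.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

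Balcan, M.-F., Dick, T., Noothigattu, R., and Procaccia, A. D. Envy-free classification. *NeurIPS*, 2019.

Bousquet, O. and Zhivotovskiy, N. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

Chase, H. and Freitag, J. Model theory and combinatorics of banned sequences. *Journal of Symbolic Logic*, 2021.

Cole, R., Gkatzelis, V., and Goel, G. Mechanism design for fair division. *EC*, 2013.

Dagan, Y. and Feldman, V. PAC learning with stable and private predictions. *COLT*, 2020.

Dwork, C., Immorlica, N., Kalai, A. T., and Leiserson, M. Decoupled classifiers for group-fair and efficient machine learning. *Conference on Fairness, Accountability and Transparency*, 2018.

Gatmiry, K., Schneider, J., and Jegelka, S. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

Guingona, V. and Hill, C. D. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. *Annals of Pure and Applied Logic*, 2015.

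Hartline, J. D. and Roughgarden, T. Optimal mechanism design and money burning. *STOC*, 2008.

Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

Hossain, S., Mladenovic, A., and Shah, N. Designing fairly fair classifiers via economic fairness notions. *WWW*, 2020.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

Monteiro Paes, L., Long, C., Ustun, B., and Calmon, F. On the epistemic limits of personalized prediction. *NeurIPS*, 2022.

Pisier, G. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.

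Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NeurIPS*, 2011.

Suriyakumar, V. M., Ghassemi, M., and Ustun, B. When personalization harms performance. *ICML*, 2023.

Ustun, B., Liu, Y., and Parkes, D. C. Fairness without harm: Decoupled classifiers with preference guarantees. *ICML*, 2019.

Zafar, M. B., Valera, I., Rodriguez, M., Gummadi, K., and Weller, A. From parity to preference-based notions of fairness in classification. *NeurIPS*, 2017.

## A. Proof of Lemma 6

We begin with a lemma about one round. We identify labelings of a finite index set $I$ with subsets of $I$. The *one-inclusion graph* of a family joins members that differ in exactly one index.

**Lemma 8** *Let $\mathcal B\subseteq2^I$ and $m:\mathcal B\to\{0,1,\dots\}$. Suppose that, for every $j$, the family $\mathcal B_j=\{b:m(b)\le j\}$ shatters no set of more than $j$ indices. Then:*

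*(i) there is an injection $\varphi:\mathcal B\to2^I$ with $|\varphi(b)|\le m(b)$;*

*(ii) the one-inclusion graph of $\mathcal B$ has an orientation in which each $b$ has outdegree at most $m(b)$.*

*Proof.* Shifting a family at $i$ replaces each member $b$ by $b\setminus\{i\}$, unless that set is already present. Shifting preserves cardinality and inclusions between families. It shatters no new set and does not reduce the number of edges (Haussler, 1995).

Apply the same shifts to all $\mathcal B_j$ until none changes. We obtain nested, downward closed families $\mathcal D_j$ with $|\mathcal D_j|=|\mathcal B_j|$. A downward closed family shatters each of its members, so members of $\mathcal D_j$ have size at most $j$. Matching $\mathcal B_j\setminus\mathcal B_{j-1}$ with $\mathcal D_j\setminus\mathcal D_{j-1}$ gives (i).

The number of edges in a downward closed family is the sum of the sizes of its members. Hence $\mathcal B$ has at most $\sum_{b\in\mathcal B}m(b)$ edges. The same argument applies to every subfamily of $\mathcal B$. By Hall's theorem, we can assign each edge to one endpoint so that $b$ receives at most $m(b)$ edges. Orienting each edge away from that endpoint gives (ii). ∎

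We now prove Lemma 6. Let $N=Tn$ and $\rho=\rho_T$. We may assume $N>\rho$, since otherwise the trivial bound $N$ suffices.

**One round.** Consider a nonempty $V\subseteq\mathcal H$, a number $t\ge1$ of remaining rounds, and a list $(x_i)_{i\in I}$. For each labeling $b$ of the list that $V$ realizes, define its *drop* as
$$m(b)=\rho_t(V)-\rho_{t-1}(V_b)\ge0.$$
If the labelings with drop at most $j$ shatter a set $A$, then Definition 1 gives $\rho_t(V)\ge|A|+\rho_t(V)-j$, so $|A|\le j$. Thus Lemma 8 applies. Fix an injection and an orientation for every $V$, $t$ and list.

**Prediction from a subsample.** Let $\omega\subseteq\{1,\dots,N\}$ contain each index with probability $q$, independently of each other and of the signs. For $h\in\mathcal H$, we define $g(h,\omega)\in\{\pm1\}^N$ batch by batch, starting from $V=\mathcal H$. Let $I$ be the part of $\omega$ in the current batch, and let $b$ be the labeling of $I$ by $h$.

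- For $i\in I$, output $b_i$.
- For any other $i$ in the batch, consider the extensions of $b$ to $I\cup\{i\}$ that $V$ realizes. If there is one, output its label at $i$. If there are two, they form an edge, and we output the label at $i$ of its head.
- Replace $V$ by $V_b$.

The drops of the successive labelings $b$ sum to $\rho$. Their codes $\varphi(b)$ therefore form a subset of $\omega$ of size at most $\rho$. From this subset and the points seen so far, we can decode the labelings seen so far.

Let $\mathcal F(\omega)$ contain one decoding procedure for each subset of $\omega$ of size at most $\rho$, where a procedure outputs $+1$ once decoding fails. Its outputs on a batch depend only on the signs of earlier batches. For all signs and all $h$, some procedure in $\mathcal F(\omega)$ outputs $g(h,\omega)$.

Next, fix the signs, $h$, and the part of $\omega$ in earlier batches. An error at $i\notin I$ corresponds to an edge in direction $i$ that leaves the labeling of $I\cup\{i\}$ by $h$. For $i\in I'$, we have $\mathbb P(I=I'\setminus\{i\})=\frac{1-q}q\,\mathbb P(I=I')$. The expected number of errors in the batch is thus $\frac{1-q}q$ times the expected outdegree of $b$, and this outdegree is at most the drop. Identifying $h$ with $(h(x_i))_{i\le N}$ and summing over batches,
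$$\mathbb E_\omega\|g(h,\omega)-h\|_2^2\le4\rho(1-q)/q. \tag{5}$$

**Chaining.** Draw $\omega_j$ with rate $q_j=\min(1,2^j\rho/N)$ for $j=0,\dots,J$, where $J$ is the first index with $q_J=1$. Put $g_j=g(h,\omega_j)$ and $g_{-1}=0$, so that $g_J=h$. By (5), $\mathbb E_\omega\|g_j-h\|_2^2\le4N2^{-j}$ for $-1\le j\le J$. Hence
$$\mathbb E_\omega\|g_j-g_{j-1}\|_2^2\le24N2^{-j}.$$

We also have $|\mathcal F(\omega_j)|\le2^{j\rho}(1+2^{-j})^{|\omega_j|}$, so $\mathbb E\ln|\mathcal F(\omega_j)|\le\rho(j+1)$. Let $\mathcal U_j$ contain the differences between members of $\mathcal F(\omega_j)$ and $\mathcal F(\omega_{j-1})$, with $\mathcal U_0=\mathcal F(\omega_0)$. Then $\mathbb E\ln|\mathcal U_j|\le2\rho(j+1)$.

Set $\kappa_j=2^{j/2}\sqrt{\rho/N}$. For all signs and all $h$,
$$\langle\xi,h\rangle\le\sum_{j=0}^J\Big(\mathbb E_\omega\max_{u\in\mathcal U_j}\big[\langle\xi,u\rangle-\tfrac{\kappa_j}2\|u\|_2^2\big]+12\kappa_jN2^{-j}\Big).$$
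Each $u_i$ is determined before $\xi_i$ is drawn, so $\mathbb E_\xi\exp(\kappa_j\langle\xi,u\rangle-\kappa_j^2\|u\|_2^2/2)\le1$. The expectation over $\xi$ of the $j$th maximum is therefore at most $\ln|\mathcal U_j|/\kappa_j$. We conclude that
$$\mathbb E\sup_h\langle\xi,h\rangle\le\sqrt{\rho N}\sum_{j\ge0}(2j+14)2^{-j/2}<65\sqrt{\rho N}.\qquad∎$$

## B. Proof of Theorem 3

Fix a predictable group with signal $\mu$, empirical signal $\hat\mu$, and fitted classifier $\hat h$. Let $u=\max_{g\in\mathcal G}\langle\mu,g\rangle\le1$. Since $p\le\beta$,
$$u\ge\frac{\sigma(\mu)}{1+\beta}\ge\max\Big(\frac14,\ \sigma(\mu)-\beta\Big).$$
The maximum is positive, so it is attained at some $g^*=f^*/(1+p(f^*))$. Write $\Delta=u-\langle\mu,\hat h\rangle$. The excess risk of $\hat h$ is $\Delta/2$ over $\mathcal G$, and at most $\Delta/2+\alpha/8$ over $\mathcal H$. It thus suffices to bound $\Delta$ by $7\epsilon/4$.

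**An offset function.** For $f\in K$, let $\Gamma(f)=u(1+p(f))-\langle\mu,f\rangle$. Then $\Gamma\ge0$ and $\Gamma(f^*)=0$. Define
$$\Psi(v)=\max_{f\in K}\big[\langle v,f-f^*\rangle-\Gamma(f)\big].$$
This function is convex, continuous and nonnegative, with $\Psi(0)=0$. In particular, it is nondecreasing along rays from the origin. By (4) and $\Psi(0)=0$,
$$\Psi(v)=u\Big[\Phi\Big(\frac{\mu+v}u\Big)-\Phi\Big(\frac\mu u\Big)\Big]-\langle v,f^*\rangle.$$
Lemma 7 gives $\mathbb E\,\Psi(u\zeta)\le\eta$ for every step $\zeta$. It follows that, for all points $x_i$ and all $c_i\in[-1,1]$,
$$\mathbb E_\xi\,\Psi\Big(\frac{64\lambda}n\sum_{i=1}^n\xi_ic_ie_{x_i}\Big)\le\eta. \tag{6}$$
Indeed, the left side is convex in $(c_i)$, so it is largest at a sign vector. There, the bound follows from $u\ge1/4$.

**Reduction to $\Psi$.** Let $s=\langle\hat\mu,g^*\rangle/u$ and $W=\hat\mu-s\mu$. Then $\mathbb Es=1$ and $\langle W,f^*\rangle=0$.

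Suppose that $s\ge1/2$. The empirical maximum is then positive, so $\hat h=\hat f/(1+p(\hat f))$ for some $\hat f\in K$. Comparing $\hat h$ with $g^*$ gives $\langle\hat\mu,\hat f\rangle\ge(1+p(\hat f))su$. This rearranges to $\langle W,\hat f-f^*\rangle\ge s\Gamma(\hat f)$. Therefore,
$$\Delta\le\Gamma(\hat f)\le4\langle W,\hat f-f^*\rangle-\Gamma(\hat f)\le\Psi(4W). \tag{7}$$

**Symmetrization.** We claim that
$$\mathbb E\,\Psi(4\lambda W)\le\eta. \tag{8}$$
The vector $W$ is the average of $n_z$ independent centered terms $y_ie_{x_i}-(y_ig^*(x_i)/u)\mu$. This average is a mean of averages over subsets of size $n$, so by convexity we may take $n_z=n$.

By Jensen's inequality, the expectation can only increase if we replace $\mu$ in the $i$th term by $y_i'e_{x_i'}$, for an independent example $(x_i',y_i')$. Call the resulting centered terms $v_i$. Standard symmetrization gives the upper bound $\mathbb E\,\Psi(\frac{8\lambda}n\sum_i\xi_iv_i)$. By convexity, this is at most
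$$\frac12\,\mathbb E\,\Psi\Big(\frac{16\lambda}n\sum_i\xi_iy_ie_{x_i}\Big)+\frac12\,\mathbb E\,\Psi\Big(-\frac{16\lambda}n\sum_i\xi_i\frac{y_ig^*(x_i)}u\,y_i'e_{x_i'}\Big).$$
Given the data, (6) applies to both terms. This proves (8).

**Part (a).** The variable $s$ is an average of independent terms in $[-4,4]$. Chebyshev's inequality gives $\mathbb P(s<1/2)\le64/n$. Since $\Delta\le2$, (7) and (8) yield $\mathbb E\Delta\le\eta+128/n\le\epsilon/2$.

**Part (b).** The Paley–Zygmund inequality gives $\mathbb P(\sum_{i\le n}\xi_i\ge\sqrt n/2)\ge3/32$. Applying (6) with all points equal to $x$, we obtain $\Psi(\pm32\lambda e_x/\sqrt n)\le11\eta$. By convexity and continuity,
$$\Psi(v)\le11\eta\quad\text{whenever}\quad\|v\|_1\le32\lambda/\sqrt n. \tag{9}$$

By (8), $W$ lies in $\mathcal C=\{v:\Psi(4\lambda v)\le2\eta\}$ with probability at least $1/2$. Changing one example moves the $\ell_1$ distance from $W$ to $\mathcal C$ by at most $10/n_z$. By McDiarmid's inequality, this distance deviates from its mean by $t$ in a given direction with probability at most $e^{-nt^2/50}$. Its mean is therefore at most $\sqrt{50\ln2/n}$. With probability at least $1-e^{-\ell}$, the distance is less than $16\sqrt{\ell/n}=4\lambda/\sqrt n$.

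On this event, $W=W_1+W_2$ with $W_1\in\mathcal C$ and $\|8W_2\|_1\le32\lambda/\sqrt n$. Using $\lambda\ge2$ and (9),
$$\Psi(4W)\le\tfrac12\Psi(8W_1)+\tfrac12\Psi(8W_2)\le6.5\,\eta<7\epsilon/4.$$
Hoeffding's inequality gives $\mathbb P(s<1/2)\le e^{-n/128}\le e^{-\ell}$. By (7), each group fails with probability at most $2e^{-\ell}=\delta/|Z|$. A union bound completes the proof. ∎

## C. Lower Bounds

Suppose that $\mathsf{Fit}$ satisfies (1) with $n$ examples. Let $f_P=\mathbb E_{S\sim P^n}\mathsf{Fit}(S)$ and $U(P)=\langle\mu_P,f_P\rangle$. For predictable $P$ and $Q$, condition (1) gives $\langle\mu_P,f_Q\rangle\le U(P)+2\epsilon$. We thus have
$$U(P)\ge\sigma(\mu_P)-2\alpha,\qquad U(Q)-U(P)\le\langle\mu_Q-\mu_P,f_Q\rangle+2\epsilon. \tag{10}$$
We will build a chain of groups whose signals grow by increments that the rule cannot detect. Accuracy forces $U$ to rise along the chain, while low envy prevents this.

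**Hiding an increment.** For $\|\mu\|_1\le3/4$ and a nonempty finite set $A$, define
$$P[\mu,A](x,y)=\max(y\mu(x),0)+\frac{1-\|\mu\|_1}{2|A|}\,\mathbf 1[x\in A].$$
This distribution has signal $\mu$. It gives mass at least $1/(8|A|)$ to each label of each point in $A$.

Suppose that two such distributions with the same $A$ differ only by moving mass $\pi$ between the labels of one point of $A$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $16\pi^2|A|$. By Pinsker's inequality, their samples of size $n$ are within total variation distance $1/4$ whenever
$$8n\pi^2|A|\le1/16. \tag{11}$$

In particular, let $\mu$ vanish on $A$, let $b$ be uniform on $\{\pm1\}^A$, and suppose that (11) holds with $\pi=a$. Pairing each $b$ with the labeling flipped at one point gives
$$\mathbb E_b\big\langle b,\ f_{P[\mu+ab,A]}\big\rangle\le|A|/4. \tag{12}$$

### C.1. Proof of the Lower Bound in Theorem 2

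Let $T=\lceil\alpha/\epsilon\rceil$ and $T'=\lfloor\alpha/(13\epsilon)\rfloor$. It suffices to show that $n\ge cT\rho_T/\alpha^2$.

**Few rounds.** Suppose that $T'\le1$, so $T\le26$ and $T\rho_T\le26^2\rho_1$. Since $L\ge2$, there are a point $x_0$ and a set $A$ of size $\max(1,\rho_1-1)$ that is shattered by $\{h:h(x_0)=+1\}$.

Take $a=8\alpha/|A|$ and $P_b=P[e_{x_0}/2+ab,A]$. By (10), $U(P_b)\ge1/2+6\alpha$ for all $b$. If $n\le|A|/(2^{13}\alpha^2)$, then (12) gives $\mathbb E_bU(P_b)\le1/2+2\alpha$, a contradiction. Hence $n>\rho_1/(2^{14}\alpha^2)$, as required.

**Many rounds.** Suppose that $T'\ge2$. Then $T\le39T'$, and (2) gives $T\rho_T\le39^2T'\rho_{T'}$. Let $r=\rho_{T'}-1\ge\rho_{T'}/2$. It is enough to derive a contradiction from
$$n\le rT'/(2^{14}\alpha^2). \tag{13}$$

Take a tree that witnesses $\rho_{T'}$. Remove a point $x_0$ from its first nonempty set and fix its label to $+1$. Trim the tree so that every path has exactly $r$ further points. Drop the empty sets, and split the others into consecutive parts of size at most $m=\lceil r/T'\rceil$. Each path now has at most $T'+r/m\le2T'$ sets. Each set is still shattered by the classifiers consistent with the earlier labels, so the points on a path are distinct.

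Follow a uniformly random path with sets $A_t$ and labelings $b_t$. Let $a=8\alpha/r$ and $A_0=\{x_0\}$, and define
$$\mu_0=e_{x_0}/2,\qquad \mu_t=\mu_{t-1}+ab_t,\qquad P_t=P[\mu_t,A_t].$$
Some member of $\mathcal H$ agrees with all labels on the path. Thus $\sigma(\mu_t)=\|\mu_t\|_1\in[1/2,3/4]$, and every $P_t$ is predictable. We have $U(P_0)\le1/2$, and the last signal has norm $1/2+8\alpha$. By (10),
$$\mathbb E\sum_t\big[U(P_t)-U(P_{t-1})\big]\ge6\alpha. \tag{14}$$

*Case 1: $r\ge T'$.* Here $m\le2r/T'$, so (13) gives $8na^2m\le1/16$. Given the path so far, (10) and (12) bound the expected next increment of $U$ by $a|A_t|/4+2\epsilon$. The left side of (14) is thus at most
$$ar/4+4T'\epsilon\le2\alpha+4\alpha/13<6\alpha,$$
a contradiction.

*Case 2: $r<T'$.* Here each $A_t$ is a single point $x$. Fix the path before $x$. For $|\theta|\le a$, let $Q_\theta=P[\mu_{t-1}+\theta e_x,\{x\}]$, which is predictable.

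Apply (1) to two groups that both have distribution $Q_\theta$. By symmetry and Jensen's inequality,
$$\mathbb E_{S\sim Q_\theta^n}\big|\langle\mu_{Q_\theta},\mathsf{Fit}(S)\rangle-U(Q_\theta)\big|\le4\epsilon. \tag{15}$$

Let $J=\lceil\sqrt{T'/r}\,\rceil$ and $\tau=a/J$. Changing $\theta$ by $\tau$ moves mass $\tau/2$ between the labels of $x$, and (13) implies (11) for this move. For $|\theta|\le a-\tau$, the pointwise minimum of the laws $Q^n_{\theta-\tau}$, $Q^n_\theta$ and $Q^n_{\theta+\tau}$ therefore has mass at least $1/2$.

For each fixed classifier $f$, the map $\theta\mapsto\langle\mu_{Q_\theta},f\rangle$ is affine, so its second difference is zero. Integrating against the minimum of the three laws and using (15),
$$\tfrac12\,\big|U(Q_{\theta+\tau})+U(Q_{\theta-\tau})-2U(Q_\theta)\big|\le16\epsilon.$$
Summing these second differences at $\theta=j\tau$ for $|j|<J$, with weights $J-|j|$, gives
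$$\tfrac12\big[U(Q_a)+U(Q_{-a})\big]-U(Q_0)\le16J^2\epsilon.$$

Now $P_t$ is equally likely to be $Q_a$ or $Q_{-a}$. Also, $Q_0$ and $P_{t-1}$ have the same signal, so $U(Q_0)-U(P_{t-1})\le2\epsilon$ by (10). There are $r$ rounds and $J^2\le4T'/r$. The left side of (14) is thus at most
$$18rJ^2\epsilon\le72T'\epsilon\le72\alpha/13<6\alpha,$$
a contradiction. ∎

### C.2. Proof of Remark 5

Let $\mu_0=0$ in case (i) and $\mu_0=e_{x_0}/2$ in case (ii). In both cases, $\langle\mu_0,f\rangle$ takes the same value on every member of $\mathcal H$ and every output of the rule. Let $A$ be a shattered set of size $\mathrm{VC}(\mathcal H)$, and let $a=5\epsilon/|A|$. For $b\in\{\pm1\}^A$, consider the two groups
$$Q_b=P\big[\mu_0+b/(4|A|),\,A\big],\qquad P_b=P[\mu_0+ab,\,A].$$
Both are predictable in case (ii).

Accuracy on $Q_b$ gives $\langle b,f_{Q_b}\rangle\ge(1-8\alpha)|A|\ge3|A|/4$. If $n\le|A|/(3200\epsilon^2)$, then (12) gives $\mathbb E_b\langle b,f_{P_b}\rangle\le|A|/4$. Hence
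$$\mathbb E_b\langle\mu_{P_b},\,f_{Q_b}-f_{P_b}\rangle\ge a|A|/2>2\epsilon,$$
which contradicts (1). ∎
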